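# Which Traps Does DDPM's Noise Remove? An Analysis of Reverse Dynamics with Frozen Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DDIM can get stuck between two modes, and the noise in DDPM is credited with freeing it. That explanation considers one starting point at a time. We freeze the noise and ask whether *some* starting point is still stuck forever. For Gaussian mixtures in the limit of narrow modes, we give a complete answer. A point in the convex hull of its nearest modes always traps DDIM. Almost surely, it traps DDPM if and only if it lies in the relative interior of that hull. So noise removes no trap when the modes are in general position, but it can remove most traps of lattice data. We also find how much noise removal takes, how slowly it happens, and the limiting law of the trajectories that stay trapped.

## 1 Introduction

Diffusion models sometimes generate samples that lie between the modes of their data (Aithal et al., 2024). Ashiq et al. (2026) trace these hallucinations to the midpoint of two modes. A DDIM trajectory that starts close enough to the midpoint stays there, while a DDPM trajectory started there is likely to leave.

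This admits two readings. Noise may destroy the trap, or it may move the trap to another starting point. The marginals cannot tell these apart, since under the exact score both samplers have the same marginals. The difference matters when one fixes the random number generator and varies the initial latent, as in seed interpolation or seed optimization. We therefore ask:

*For a fixed realization of the noise, which of DDIM's traps are still present in DDPM?*

The answer depends on a convexity condition on the modes and not on their weights. We prove four things.

1. **Classification.** A trap that lies in the relative interior of the hull of its nearest modes survives every bounded noise schedule. Every other trap disappears exactly when the total injected noise is infinite (Theorem 4.1). Bounded score error does not change which traps exist (Proposition A.1).
2. **General data.** For any compactly supported data and any such schedule, the seeds that end within distance $r$ of the support form a set diffeomorphic to its $r$-neighborhood. Gaps and holes in the data therefore force traps (Theorem 4.2).
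3. **Speed of removal.** Under DDPM, a removable trap lasts until noise level $\sigma$ with probability at most $\sigma^{1+o(1)}$, and this exponent is attained (Theorem 5.1).
4. **Location.** Along a trapped trajectory the responsibilities have an explicit limit law, which is Dirichlet for modes in general position (Theorem 5.2).

## 2 Problem Setting

**Notation**: Let $\nu$ be a probability measure with compact support $K\subset B(0,R)\subset\mathbb R^d$. We index time by the precision $t$, the inverse noise variance, so $t$ increases during sampling. The denoiser $D_t(y)$ is the mean of the posterior, which is proportional to $e^{-t|y-x|^2/2}\nu(dx)$. Its Jacobian is $t$ times the posterior covariance, so it is monotone:
$$\langle D_t(y)-D_t(y'),\,y-y'\rangle\ge0. \tag{1}$$

**Diffusion Samplers**: A *schedule* is a bounded, piecewise continuous function $\eta_t\ge0$ on $[t_0,\infty)$, where $t_0>0$. With $a_t=(1+\eta_t^2)/2$, the sampler is
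$$dy_t=\frac{a_t}{t}\big(D_t(y_t)-y_t\big)\,dt+\frac{\eta_t}{t}\,dW_t. \tag{2}$$
All schedules preserve the marginals $\nu*\mathcal N(0,I/t)$ (Karras et al., 2022). DDIM (Song et al., 2021) is $\eta\equiv0$, and DDPM (Ho et al., 2020) is $\eta\equiv1$. The *total noise* up to time $t$ is
$$\Lambda_t=\int_{t_0}^t\eta_s^2\,\frac{ds}{s}.$$

In the *mixture case*, $\nu=\sum_{i=1}^N\pi_i\delta_{\mu_i}$ with all $\pi_i>0$, and the posterior weights $w_i$ are called responsibilities. Stopping (2) at $t=\sigma^{-2}$ gives the sampler for $\sum_i\pi_i\mathcal N(\mu_i,\sigma^2I)$. In the notation of Ashiq et al., $y=x/\sqrt{\bar\alpha}$ and our $t$ is $1/\tilde\sigma^2$. Thus $t\to\infty$ is their well-separated limit.

**Frozen Noise**: The noise in (2) is additive. Once $W$ is fixed, (2) is an ODE for $y_t$ minus a fixed continuous path. Each *seed* $y_{t_0}$ then determines a trajectory, and $y_{t_0}\mapsto y_t$ is a diffeomorphism of $\mathbb R^d$. The *trap* at a point $c\notin K$ is the random set
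$$\mathcal T(c)=\{y_{t_0}: y_t\to c\}.$$
A seed in a trap hallucinates for all small $\sigma$. Throughout, "almost surely" refers to $W$, with a null set that does not depend on the seed.

**Critical Points**: Let $\Gamma(c)$ be the set of points of $K$ nearest to $c$. A point $c\notin K$ is *critical* if $c\in\operatorname{conv}\Gamma(c)$. In the mixture case, its *index* $k$ is the dimension of the smallest face of $\operatorname{conv}\Gamma(c)$ that contains it. It is *essential* if that face is the whole polytope, and *inessential* otherwise.

For example, the midpoint of two modes is essential if all other modes are strictly farther from it. The midpoint of the hypotenuse of a right triangle of modes is inessential. Both have index 1.

## 3 Related Work

**Hallucinations in Diffusion Models**: Aithal et al. (2024) identified mode interpolation. Ashiq et al. (2026) prove finite-horizon confinement of DDIM near a midpoint for approximate two-mode dynamics (their Proposition 4.7). They also bound the probability that DDPM, started on the bisector, ends near it (their Proposition 5.1). Zhao et al. (2026) locate the off-support mass caused by taking few steps. We study the continuous dynamics, assume no dominant pair of modes, and treat all seeds at once.

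**Endpoints of Sampling Trajectories**: For the deterministic flow, Baptista et al. (2025) and Wan et al. (2025) give conditions for convergence to the data. Pierret et al. (2026) study the topology of the basins of the modes.

The closest result is due to Liu and Zuazua (2026). They show that accumulation points lie in the support or are critical, and that trajectories converge when the support is finite. Their deterministic theorem covers every seed. Their stochastic theorem holds almost surely for each *fixed* seed, so it does not cover seeds that depend on the noise. We remove this restriction for the unguided sampler and determine which critical points occur.

**Distance Functions and Stochastic Flows**: Critical points of the distance to a finite set are classical (Giesen and John, 2008). Arnal (2024) showed that the ones we call essential are exactly those that are critical in the topological sense.

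Noise-dependent exceptional starting points are known for one-dimensional flows with a repelling drift (Bass and Burdzy, 1999; Hu and Warren, 2000). We borrow the pullback construction from random dynamical systems (Crauel and Flandoli, 1998), and sup-convolution from Lasry and Lions (1986).

## 4 Which Traps Survive

We begin with the mixture case.

**Theorem 4.1 (Classification of Traps).** *Fix any finite set of modes, any positive weights and any schedule. Almost surely, every trajectory converges to a mode or to a critical point, and the following hold for each critical point $c$ of index $k$.*

*(a) If $c$ is essential, then $\mathcal T(c)$ is the image of $\mathbb R^{d-k}$ under an injective Lipschitz map.*

*(b) If $c$ is inessential and $\Lambda_\infty<\infty$, then $\mathcal T(c)$ contains the image of a nonempty open subset of $\mathbb R^{d-k}$ under such a map.*

*(c) If $c$ is inessential and $\Lambda_\infty=\infty$, then $\mathcal T(c)$ is empty.*

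*Proof Sketch*: Along the face containing $c$, the drift repels in every direction. It therefore attracts when time is reversed, which selects one trapped path for each noise realization. At an inessential point there is also a direction $n$ in which the nearest modes push one way only. A trapped trajectory must stay on the far side of a hyperplane normal to $n$. Infinite total noise carries every trajectory across it. Appendix C.1 has the details.

**Discussion**: DDIM has $\Lambda_\infty=0$, so it is trapped at every critical point. The same holds for a hybrid that injects noise only on a bounded time interval. DDPM has $\Lambda_\infty=\infty$, so it is trapped exactly at the essential points.

An inessential point requires an extra mode to lie on the smallest circumsphere of some other modes. Hence, for modes in general position, noise changes neither the number of traps nor their dimensions.

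The persistence of traps does not depend on the data being a mixture. Write $K^r=\{y:\operatorname{dist}(y,K)<r\}$.

**Theorem 4.2 (Arbitrary Data).** *Fix any compactly supported $\nu$ and any schedule. Almost surely, the limit $\Delta(y_{t_0})=\lim_{t\to\infty}\operatorname{dist}(y_t,K)$ exists for every seed, and every accumulation point of $y_t$ lies in $K$ or is critical. Moreover, for every $r>0$, the set $\{\Delta<r\}$ is open and diffeomorphic to $K^r$.*

*Proof Sketch*: A sup-convolution of the smoothed squared distance gives one Lyapunov function for all seeds. We use it to cut off the dynamics inside $K^r$, and then compare the cut-off flow with the true flow. See Appendix C.2.

**Remark**: If $K^r$ is disconnected or has a hole, it is not diffeomorphic to $\mathbb R^d$. Some seeds must then end at distance at least $r$ from the data, whatever the schedule.

## 5 How Noise Acts on a Trap

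In this section we take the mixture case with a constant $\eta>0$. Theorem 4.1(c) is a limiting statement, so we first ask how long removal takes. Let $S_T$ be the event that some trajectory stays within $\varepsilon$ of $c$ throughout $[t_1,T]$.

**Theorem 5.1 (Lifetime of an Inessential Trap).** *Let $c$ be inessential. Fix $\varepsilon$ small enough, and then $t_1$ large enough. As $T\to\infty$,*
$$\mathbb P(S_T)\le T^{-\eta^2/2+o(1)}.$$
*If $c$ lies in the relative interior of a facet of $\operatorname{conv}\Gamma(c)$, then also*
$$\mathbb P(S_T)\ge\tfrac1{32}(t_1/T)^{\eta^2/2}\qquad\text{for all }T\ge t_1.$$

*Proof Sketch*: Up to lower-order terms, survival requires a Brownian motion to keep one sign for a time $e^{\Lambda_T}$. In the facet case this condition also suffices. See Appendix C.3.

**Discussion**: For modes of width $\sigma$, a facet trap lasts to the end of sampling with probability $\sigma^{\eta^2+o(1)}$. In contrast, a sample from the mixture lies near $c$ with probability $e^{-\Omega(1/\sigma^2)}$. Removing a trap is thus much slower than freeing a typical trajectory.

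We next locate the traps that survive.

**Theorem 5.2 (Law of a Trapped Trajectory).** *Let $c$ be essential, and let $P$ be the orthogonal projection onto $E=\operatorname{span}(\Gamma(c)-c)$. For any random seed in $\mathcal T(c)$, the vector $tP(y_t-c)$ converges in law. The limit has density on $E$ proportional to*
$$\Big(\sum_{\mu_i\in\Gamma(c)}\pi_i\,e^{\langle z,\mu_i-c\rangle}\Big)^{-1-\eta^{-2}}.$$
*If $\Gamma(c)$ is affinely independent and $c$ has barycentric coordinates $\lambda$, then the responsibilities of these modes converge in law to $\operatorname{Dirichlet}\big((1+\eta^{-2})\lambda\big)$.*

*Proof Sketch*: Read backward in time, the rescaled trapped path is asymptotically a stationary Langevin diffusion. See Appendix C.4.

**Remark**: The injected noise has size $\sigma=t^{-1/2}$, yet a trapped trajectory stays within order $\sigma^2$ of $c$ in the repelling directions. At a two-mode midpoint, each of its two responsibilities under DDPM is asymptotically uniform on $(0,1)$.

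## 6 Examples

**Two Modes**: For DDPM with two modes at distance $\ell$, the law in Theorem 5.2 is exact at every time (Appendix C.4). The trap is the hyperplane of seeds $\{w_1=U\}$, with $U$ uniform on $(0,1)$. It separates seeds $x,x'$ with probability $|w_1(x)-w_1(x')|$. For two independent $\mathcal N(c,I/t_0)$ seeds, this probability is $O(\ell\sqrt{t_0})$. For DDIM with equal weights, it is $1/2$. Here noise helps by moving the trap away from typical seeds.

**The Square Grid**: The $5\times5$ grid of Ashiq et al. has 40 critical edge midpoints and 16 critical cell centers, all essential. For both samplers, the trapped seeds form exactly 40 curves and 16 points. Only one seed converges to each cell center, which is an exact form of their observation that diagonals are avoided.

Now delete a corner mode. The center of that cell becomes the midpoint of a hypotenuse. DDIM has a whole curve of seeds trapped on this diagonal, while DDPM has none.

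**One-Hot Data**: Let $K=\{0,e_1,\dots,e_d\}$. If a critical point has $c_i>0$, then $e_i$ is a nearest mode, which forces $c_i\ge1/2$. The critical points are therefore the essential points $e_i/2$ and the inessential points $(e_i+e_j)/2$. DDIM has $d(d+1)/2$ traps, and DDPM has $d$.

## 7 Discussion

With the noise frozen, DDIM and DDPM differ in a way their common marginals do not show. DDIM is trapped wherever the pulls of the nearest modes can balance. DDPM is trapped only where those modes surround the balance point. Noise removes the other traps and relocates the ones that remain.

**Limitations and Future Work**: Our results describe which seeds hallucinate. They do not compare hallucination rates, which agree under the exact score. We do not treat discretization, or networks whose score error grows without bound as the noise vanishes. The exact lifetime exponent remains open when $c$ lies in a face of codimension two or more.

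## Contents of the Appendix

Appendix A treats score error. Appendix B develops the local geometry and three lemmas. Appendix C proves all the results.

## A Results under Inexact Score

The score is $t(D_t(y)-y)$, so a bounded score error is a denoiser error of order $1/t$.

**Proposition A.1.** *In the mixture case, replace $D_t$ in (2) by $D_t+e_t$. Assume that $e$ is continuous, Lipschitz in $y$ uniformly on bounded time intervals, and that $\sup_y|e_t(y)|\le C/t$. Then, almost surely, a critical point has an empty trap if and only if it is inessential and $\Lambda_\infty=\infty$.*

The proof is in Appendix C.5.

## B Helpful Lemmas

The letters $C,\gamma$ denote positive constants that may change from line to line. Put
$$A_t=\sqrt t\,e^{\Lambda_t/2},\qquad M_t=\int_{t_0}^t\frac{A_s\eta_s}{s}\,dW_s,\qquad Z_t=\int_{t_0}^t\eta_s\,dW_s.$$
Then $A'_t=a_tA_t/t$, and $A_t$ grows at most polynomially. Equation (2) has two equivalent forms:
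$$d(A_ty_t)=A_t'D_t(y_t)\,dt+dM_t, \tag{B.1}$$
$$d(ty_t)=\big(a_tD_t(y_t)+(1-a_t)y_t\big)\,dt+dZ_t. \tag{B.2}$$
Computing the quadratic variation gives $M_t=B(e^{\Lambda_t}-1)$ for a standard Brownian motion $B$. By the law of the iterated logarithm, almost surely
$$\xi_t:=M_t/A_t=O\big(\sqrt{\log t/t}\big). \tag{B.3}$$
A path has *defect* $e_t$ if it solves these equations with $D_t(y_t)+e_t$ in place of $D_t(y_t)$.

**Lemma B.1 (Shadowing).** *For any two solutions $y,y'$, the quantity $A_t|y_t-y'_t|$ is nondecreasing. If $\hat y$ has defect $e$, then the solution with $y_T=\hat y_T$ satisfies*
$$A_t|y_t-\hat y_t|\le\int_t^TA_s'|e_s|\,ds\qquad(t\le T).$$
*If $\int^\infty A'|e|<\infty$, there is a unique solution with $A_t|y_t-\hat y_t|\to0$, and it satisfies this bound with $T=\infty$.*

*Proof.* Let $v=A(y-\hat y)$. By (B.1) and (1), $\langle v,v'\rangle\ge-A'|e||v|$. This gives the first two claims.

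Let $y^T$ be the solution with $y^T_T=\hat y_T$. For $t\le T\le T'$,
$$A_t|y^T_t-y^{T'}_t|\le A_T|\hat y_T-y_T^{T'}|\le\int_T^\infty A'|e|.$$
So $y^T$ converges to a solution with the stated bound. Uniqueness follows from the first claim. ∎

**Local Geometry**: In the mixture case, fix a critical point and translate it to $c=0$. Write $\Gamma=\Gamma(0)$, and let $r$ be the common norm of its elements. Let $\mathcal C$ be the convex cone generated by $\Gamma$, and set
$$E=\mathcal C\cap(-\mathcal C),\qquad F=\Gamma\cap E.$$
Let $P$ and $P^\perp$ be the projections onto $E$ and $E^\perp$.

A nonnegative combination of $\Gamma$ that equals $0$ involves only elements of $F$. Hence $F$ is nonempty and generates $E$ as a cone, so $0$ is interior to $\operatorname{conv}F$ within $E$.

Suppose $F\ne\Gamma$. The vectors $P^\perp\mu$, for $\mu\in\Gamma\setminus F$, lie in $\mathcal C\setminus E$, so their convex hull avoids $0$. Normalizing its point of least norm gives a unit vector $n\in\mathcal C\cap E^\perp$ with
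$$\langle n,\mu\rangle>0\qquad(\mu\in\Gamma\setminus F).$$
Thus $\operatorname{conv}F$ is always the smallest face containing $0$. In particular $k=\dim E$, and $c$ is essential exactly when $F=\Gamma$. In the inessential case, the set
$$\mathcal O=\{v\in E^\perp:\langle v,\mu\rangle<0\text{ for all }\mu\in\Gamma\setminus F\}$$
is open in $E^\perp$ and contains $-n$.

Let $\Pi$ be the projection onto $\mathcal C$, and let $\rho(z)=|\Pi z|$. The function $\rho$ is 1-Lipschitz and positively homogeneous, with gradient $\Pi z/\rho(z)$ where it is positive. We have $\langle\Pi z,q\rangle\ge\langle z,q\rangle$ for all $q\in\mathcal C$, so $\rho(z)\ge\langle n,z\rangle$. The polytope $\operatorname{conv}\Gamma$ contains all vectors of $\mathcal C$ of norm at most some $\beta>0$. Therefore
$$h(z):=\max_{\mu\in\Gamma}\langle z,\mu\rangle\ge\beta\rho(z).$$

For $S\subset\Gamma$, let $\psi_S(z)=\log\sum_{\mu_i\in S}\pi_ie^{\langle z,\mu_i\rangle}$ and $m_S=\nabla\psi_S$. With $C_0=\log(1/\min_i\pi_i)$, convexity gives
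$$\langle z,m_\Gamma(z)\rangle\ge\psi_\Gamma(z)-\psi_\Gamma(0)\ge h(z)-C_0.$$
The modes outside $\Gamma$ are strictly farther from $0$. So for $|y|\le\varepsilon$, with $\varepsilon$ small,
$$|D_t(y)-m_\Gamma(ty)|\le Ce^{-\gamma t}. \tag{B.4}$$
If also $\langle y,\mu-\mu'\rangle\le-\vartheta$ for all $\mu\in\Gamma\setminus F$ and $\mu'\in F$, then
$$|D_t(y)-m_F(ty)|\le C(e^{-\gamma t}+e^{-\vartheta t}). \tag{B.5}$$

**Noise Modulus**: Let $\kappa=\beta^2/(64r)$ and
$$\omega_s=\sup_{t\ge s}\big(|Z_t-Z_s|-\kappa(t-s)\big).$$
The exponential martingale inequality, applied to each coordinate, gives $\mathbb P(\omega_s>x)\le2de^{-\gamma x}$ uniformly in $s$. Also $\omega_s\le2\omega_j+2\kappa$ for $s\in[j,j+1]$. A union bound then gives, for each fixed $Q$,
$$\mathbb P\big(Q(1+\omega_s)>s^{1/8}\text{ for some }s\ge u\big)\le Ce^{-\gamma u^{1/8}}. \tag{B.6}$$

**Lemma B.2 (Escape).** *There is a constant $Q$ such that the following holds for small $\varepsilon$ and large deterministic $t_1$. Let $s\ge t_1$, and let $y$ have norm and defect at most $\varepsilon$ on $[s,T]$. If $T=2s$ or $y_T=0$, then*
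$$s\rho(y_s)<Q(1+\omega_s).$$

*Proof.* Take $Q>\max(1,2C_0/\beta,4r/\beta)$, and suppose the conclusion fails. Put $z_t=ty_t$ and $\tilde z_t=z_t-(Z_t-Z_s)$. By (B.2) and (B.4), $\tilde z'$ is within $\beta/16$ of $a\,m_\Gamma(z)$. Moreover,
$$\langle\Pi\tilde z,m_\Gamma(z)\rangle\ge\langle\tilde z,m_\Gamma(z)\rangle\ge\beta\rho(\tilde z)-C_0-2r|z-\tilde z|.$$
Since $a\ge1/2$, it follows that $\frac d{dt}\rho(\tilde z_t)\ge3\beta/16$ whenever
$$\rho(\tilde z_t)>\frac2\beta\big(C_0+2r\omega_s+2r\kappa(t-s)\big).$$
This inequality holds at $t=s$, and its right side grows at rate $\beta/16$. So it holds on all of $[s,T]$.

Now $|z_T-\tilde z_T|\le\omega_s+\kappa(T-s)$, and $\kappa\le\beta/16$ because $\beta\le r$. Hence $\rho(z_T)>\beta(T-s)/8$. This is impossible if $y_T=0$. It is also impossible if $T=2s$ and $\varepsilon\le\beta/16$. ∎

The *face system* is (2) with denoiser $m_F(ty)$, which is the exact denoiser for the modes in $F$. It decouples. Its $E^\perp$ component is
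$$g^b_t=(b+P^\perp M_t)/A_t,\qquad b\in E^\perp,$$
which tends to $0$ by (B.3). Its $E$ component $\alpha$ solves (2) in $E$ with noise $PW$.

Lemma B.2 applies to $\alpha$ with $\rho=|\cdot|$ and its own modulus $\omega^E$. We choose $Q,\varepsilon,t_1$ to suit both systems, with $t_1^{-7/8}<\varepsilon$. Call a time $u\ge t_1$ *calm* if $Q(1+\omega^E_s)\le s^{1/8}$ for all $s\ge u$. By (B.6), almost surely all large times are calm.

**Lemma B.3 (The Trapped Path on a Face).**

*(i) Let $u$ be calm. If $\alpha$ has defect at most $\varepsilon$ on $[u,T]$ and $\alpha_T=0$, then on $[u,T]$*
$$t|\alpha_t|\le Q(1+\omega^E_t)\le t^{1/8}.$$

*(ii) Almost surely, exactly one solution $\alpha^*$ tends to $0$. It satisfies the bound in (i) after every calm time. Each $\alpha^*_t$ depends only on the increments of $PW$ after time $t$.*

*Proof.* (i) On any interval $[s,T]\subset[u,T]$ where $|\alpha|\le\varepsilon$, Lemma B.2 gives the bound, and hence $|\alpha_s|<\varepsilon$. By continuity, the largest such interval is $[u,T]$.

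(ii) Let $\alpha^T$ be the solution with $\alpha^T_T=0$. By (i), these solutions have subsequential limits as $T\to\infty$, and each limit obeys the bound. This proves existence.

For uniqueness, let $G_{j,x}$ be the event that $\omega^E_s\le x$ on at least half of $[j,2j]$. Markov's inequality gives $\mathbb P(G_{j,x})\ge1-4de^{-\gamma x}$. Apply the reverse Fatou lemma and let $x\to\infty$. Almost surely, there is then an $x$ for which $G_{j,x}$ occurs for infinitely many integers $j$.

Let $\alpha,\bar\alpha$ be two solutions tending to $0$. By Lemma B.2, both $t\alpha_t$ and $t\bar\alpha_t$ lie in $B(0,Q(1+x))$ at all large times with $\omega^E_t\le x$. Since $F$ affinely spans $E$, we have $\nabla m_F\succeq\lambda I$ on this ball for some $\lambda>0$. At these times, $v=A(\alpha-\bar\alpha)$ satisfies $\langle v,v'\rangle\ge a\lambda|v|^2$.

As $|v|$ never decreases, $|v_{2j}|\ge e^{\lambda j/4}|v_{t_0}|$ infinitely often. But $|v_t|=O(A_t)$ grows at most polynomially, so $v\equiv0$.

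Uniqueness shows that $\alpha^T\to\alpha^*$. The last claim follows because $\alpha^T_t$ depends only on the increments of $PW$ on $[t,T]$. ∎

The solutions of the face system in $\mathbb R^d$ that tend to $0$ are therefore exactly
$$\hat y^b=\alpha^*+g^b,\qquad b\in E^\perp.$$

## C Proofs

### C.1 Proof of Theorem 4.1

A critical point $c$ is the unique point of $\operatorname{aff}\Gamma(c)$ equidistant from $\Gamma(c)$. So there are finitely many critical points. Trajectories are bounded (Appendix C.2), so their accumulation sets are connected. Convergence now follows from Theorem 4.2, whose proof is independent of this one.

**(a)** Here $F=\Gamma$. By (B.4), each $\hat y^b$ has exponentially small defect in the true system. Lemma B.1 gives a true solution $y^b$ with $A_t|y^b_t-\hat y^b_t|\to0$. In particular, $y^b_t\to0$.

Conversely, a true solution tending to $0$ has exponentially small defect in the face system. By Lemma B.1, it is within $o(1/A_t)$ of a solution of that system, which must be some $\hat y^b$. By uniqueness it equals $y^b$.

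Finally, $A_t|y^b_t-y^{b'}_t|$ is nondecreasing with limit $|b-b'|$. So $b\mapsto y^b_{t_0}$ is an injective Lipschitz map from $E^\perp$ onto $\mathcal T(c)$.

**(b)** Now $M_t$ has a limit $M_\infty$. Take any $b$ with $b+P^\perp M_\infty\in\mathcal O$. Since $|\alpha^*_t|\le t^{-7/8}$ eventually, $\sqrt t\,\hat y^b_t$ converges to a point of $\mathcal O$. By (B.5), the defect of $\hat y^b$ in the true system is $O(e^{-\gamma\sqrt t})$. The construction of $y^b$ in (a) therefore applies on this open set of parameters $b$.

**(c)** Suppose some trajectory tends to $0$. By Lemma B.2 and (B.6), for large $t$,
$$\langle n,y_t\rangle\le\rho(y_t)\le t^{-7/8}.$$
Since $\langle n,\mu\rangle\ge0$ on $\Gamma$, (B.4) gives $\langle n,D_t(y_t)\rangle\ge-Ce^{-\gamma t}$. Integrating (B.1) yields
$$\langle n,M_t\rangle\le A_t\langle n,y_t\rangle+C\le e^{\Lambda_t/2}t^{-3/8}+C. \tag{C.1}$$
Because $\Lambda_t\to\infty$, this makes $\langle n,B(u-1)\rangle/\sqrt u$ bounded above as $u\to\infty$. That event does not involve the seed, and it has probability zero by the law of the iterated logarithm. ∎

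### C.2 Proof of Theorem 4.2

**A Lyapunov Function**: The path $\tilde y=y-\xi$ solves $\tilde y'=f_t(\tilde y)$, where
$$f_t(y)=\frac{a_t}{t}\big(D_t(y+\xi_t)-y\big).$$
It is bounded because $|D_t|\le R$. By (B.3), it has the same accumulation points as $y$. Define
$$U_t(y)=-\frac1t\log\int e^{-t|y-x|^2/2}\,\nu(dx).$$
Then $\nabla U_t=y-D_t$ and $\nabla^2U_t\preceq I$. Since $L^t(\nu)$ norms increase to the supremum norm, $U_t$ decreases to $\frac12\operatorname{dist}(\cdot,K)^2$. The convergence is locally uniform by Dini's theorem.

With $\delta_t=\frac12(t_0/t)^{1/4}$, let
$$V_t(y)=\max_q\Big\{U_t(q)-\frac{|q-y|^2}{2\delta_t}\Big\}.$$
The objective is strongly concave, so the maximizer $q$ and the value $V$ are smooth in $(t,y)$. Also, $V_t$ is nonincreasing in $t$. Its gradient $G$ satisfies
$$q=y+\delta_tG,\qquad y-D_t(q)=(1-\delta_t)G.$$
From $U_t(y)\le V_t(y)\le U_t(q)$, we see that $V_t$ has the same locally uniform limit as $U_t$.

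Applying (1) at $q$ and $y+\xi_t$ gives $\langle D_t(y+\xi_t)-D_t(q),G\rangle\le2R|\xi_t|/\delta_t$. Therefore
$$\langle G,f_t\rangle\le\frac{a_t}{t}\Big(-\frac{|G|^2}2+\frac{2R|\xi_t|}{\delta_t}\Big).$$
Set
$$H_t=V_t+\int_t^\infty\frac{2Ra_s|\xi_s|}{s\,\delta_s}\,ds,$$
where the integral is finite by (B.3). Then $H_t$ decreases to $\frac12\operatorname{dist}(\cdot,K)^2$. For every $y$ and every $\chi\in[0,1]$,
$$\partial_tH_t+\chi\langle\nabla H_t,f_t\rangle\le-\frac{\chi|G|^2}{4t}. \tag{C.2}$$

**Accumulation Points**: Take $\chi=1$. Along every trajectory, $H_t(\tilde y_t)$ decreases to a limit, so $\Delta$ exists. Also $\int^\infty|G|^2\,dt/t<\infty$.

Let $c$ be an accumulation point. Since $|\tilde y'|\le C/t$, we can find times $t_j\to\infty$ at which both $\tilde y\to c$ and $G\to0$. The corresponding maximizers satisfy $q_j\to c$ and $D_{t_j}(q_j)\to c$.

Let $\nu_j$ be the posterior at $(t_j,q_j)$. Nonnegativity of $\mathrm{KL}(\nu_j\|\nu)$ gives
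$$\int|q_j-x|^2\,\nu_j(dx)\le2U_{t_j}(q_j)\longrightarrow\operatorname{dist}(c,K)^2.$$
Any weak limit of $\nu_j$ is thus supported on $\Gamma(c)$ and has mean $c$. Hence $c\in\operatorname{conv}\Gamma(c)$.

**The Diffeomorphism**: Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\Phi_t$ be the flow of $f_t$, and let $\Theta_t$ be the flow of $\chi\big(t(r^2/2-H_t)\big)f_t$, both started at $t_0$. Put
$$\Omega_t=\{H_t<r^2/2-2/t\}.$$
By (C.2), a trajectory of either flow that enters $\Omega_t$ stays in these sets afterward. There the two vector fields agree.

A $\Phi$-trajectory enters exactly when $\Delta<r$. A $\Theta$-trajectory that starts outside $K^r$ never moves and never enters. One that starts in $K^r$ does enter. Otherwise $H_t\ge r^2/2$ along it for all $t$, so it never moves, which contradicts $H_t\to\frac12\operatorname{dist}(\cdot,K)^2$.

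The maps
$$\Theta_t^{-1}\circ\Phi_t:\ \Phi_t^{-1}(\Omega_t)\to\Theta_t^{-1}(\Omega_t)$$
are therefore diffeomorphisms between increasing open sets, and each extends the earlier ones. Their union is a diffeomorphism from $\{\Delta<r\}$ onto $K^r$. ∎

### C.3 Proof of Theorem 5.1

We use the clock $u=u(t)=(t/t_0)^{\eta^2}$, so that $A_t=\sqrt{tu}$. Let $u_1=u(t_1)$. Then $X_u=\langle n,M_t-M_{t_1}\rangle$ is a Brownian motion started from $0$ at time $u_1$.

**Upper Bound**: Fix $p\in(0,1/2)$, and let $I=[u_-,u_+]=[u(T^p),u(T/2)]$. By (B.6), outside an event of superpolynomially small probability, $Q(1+\omega_s)\le s^{1/8}$ for all $s\ge T^p$.

On the rest of $S_T$, apply Lemma B.2 on $[s,2s]$ for each $s\in[T^p,T/2]$. Integrating from $t_1$ as in (C.1) gives
$$X_u\le\delta\sqrt u\quad\text{on }I,\qquad\text{where }\delta=T^{-3p/8}+Cu_-^{-1/2}.$$
Here $C$ is deterministic because $|y_{t_1}|\le\varepsilon$.

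For large $T$, the function $f(u)=2\delta(\sqrt u-\sqrt{u_1})$ exceeds $\delta\sqrt u$ on $I$. Its energy is $\int_{u_1}^{u_+}f'^2=\delta^2\log(u_+/u_1)$, which tends to $0$. The Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(X\le f\text{ on }I)\le\mathbb P(X\le0\text{ on }I)^{1-p}\exp\Big(\frac1{2p}\int_{u_1}^{u_+} f'^2\Big).$$
By the arcsine law,
$$\mathbb P(X\le0\text{ on }I)=\frac1\pi\arcsin\sqrt{\frac{u_--u_1}{u_+-u_1}}\le\sqrt{\frac{u_-}{u_+}}.$$
Thus $\mathbb P(S_T)\le CT^{-(1-p)^2\eta^2/2}$. Since $p$ is arbitrary, the upper bound follows.

**Lower Bound**: In the facet case, $\operatorname{span}\Gamma=E\oplus\mathbb Rn$. Let $Y_u=\sqrt{u_1}-X_u$, and take $\hat y=\hat y^b$ with $b=-\sqrt{u_1}\,n-P^\perp M_{t_1}$. Then $\langle n,\hat y_t\rangle=-Y_u/\sqrt{tu}$. Consider three events:

1. The time $t_1$ is calm.
2. The component of $\hat y_t$ orthogonal to $\operatorname{span}\Gamma$ has norm at most $\varepsilon/4$ for all $t\ge t_1$.
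3. We have $t^{-1/4}\le Y_u/\sqrt u\le t^{1/4}$ for all $t\in[t_1,T]$.

They depend on orthogonal components of $W$, so they are independent. For large $t_1$, the first two each have probability at least $1/2$, by (B.6) and (B.3).

When all three hold, $|\hat y_t|\le\varepsilon/2$, $|\alpha^*_t|\le t^{-7/8}$ and $\langle n,\hat y_t\rangle\le-t^{-3/4}$ on $[t_1,T]$. By (B.5), the defect of $\hat y$ is at most $Ce^{-\gamma t^{1/4}}$. For large $t_1$, Lemma B.1 gives a true solution within $\varepsilon/2$ of $\hat y$ on $[t_1,T]$. So $S_T$ occurs.

It remains to bound the probability of the third event, which we call $J$. Let $\mathbb Q$ be the law of a three-dimensional Bessel process started from $\sqrt{u_1}$ at time $u_1$. Since $Y$ stays positive on $J$, Doob's transform (Revuz and Yor, 1999) gives
$$\mathbb P(J)=\mathbb E_{\mathbb Q}\big[\mathbf 1_J\,\sqrt{u_1}/Y_{u(T)}\big].$$
Such a process is positive, continuous and equal to $u^{1/2+o(1)}$ almost surely. This follows from Dvoretzky and Erdős (1951) and the law of the iterated logarithm. By Brownian scaling, $\mathbb Q(J)\ge3/4$ for large $t_1$, uniformly in $T$.

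Also $\mathbb E_{\mathbb Q}Y_u^2\le3u$, so $Y_{u(T)}\le4\sqrt{u(T)}$ with $\mathbb Q$-probability at least $3/4$. Hence $\mathbb P(J)\ge\frac18(t_1/T)^{\eta^2/2}$. Multiplying the three probabilities proves the claim. ∎

### C.4 Proof of Theorem 5.2

Let $z_t=t\alpha^*_t$. By Appendix C.1(a) and the bound in Lemma B.1, every trapped trajectory satisfies $tPy_t-z_t\to0$. It therefore suffices to study $z_t$. Its laws are tight as $t\to\infty$, by Lemma B.3 and the tail bound on $\omega^E_t$.

Fix $L>0$, and read (B.2) backward on $[t,t+L]$. The process $Y_v=z_{t+L-v}$ satisfies
$$dY_v=-a\nabla\psi_\Gamma(Y_v)\,dv-(1-a)\alpha^*_{t+L-v}\,dv+\eta\,d\tilde W_v,$$
where $\tilde W_v=P(W_{t+L-v}-W_{t+L})$. By Lemma B.3, this Brownian motion is independent of $Y_0$.

Let $Y^\circ$ solve the same equation from $Y_0$ without the middle term. Monotonicity of $\nabla\psi_\Gamma$ gives
$$|Y_L-Y^\circ_L|\le|1-a|\int_t^{t+L}|\alpha^*_s|\,ds\longrightarrow0\qquad(t\to\infty).$$

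The Langevin diffusion $Y^\circ$ has invariant density proportional to $e^{-2a\psi_\Gamma/\eta^2}$. This is integrable because $\psi_\Gamma(z)\ge\beta|z|-C_0$ on $E$. A nondegenerate diffusion with an invariant probability converges to it in law from every starting point. For bounded Lipschitz test functions the convergence is uniform on compact sets, since $Y^\circ_L$ is 1-Lipschitz in $Y_0$. Let $t\to\infty$ and then $L\to\infty$. Since $2a/\eta^2=1+\eta^{-2}$, this proves the first claim.

In the affinely independent case, the responsibilities are $w_i=\pi_ie^{\langle z,\mu_i\rangle-\psi_\Gamma(z)}$ up to a vanishing error. Since $\sum_i\lambda_i\mu_i=0$, we have $e^{-\psi_\Gamma}\propto\prod_iw_i^{\lambda_i}$. The log-ratios of the $w_i$ are affine coordinates on $E$, so Lebesgue measure on $E$ corresponds to a multiple of $dw/\prod_iw_i$. This gives the Dirichlet law.

Finally, take two modes and $\eta=1$. The face system is then the true system, and (B.2) is autonomous in $z$. By the construction in Lemma B.3, $z_t$ is the same function of the future increments for every $t$. Its law is therefore constant in time and equal to the limit law. ∎

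### C.5 Proof of Proposition A.1

For $u\le t$, we have
$$\frac1{A_t}\int_u^t\frac{A'_s}{s}\,ds\le\frac1{\sqrt t}\int_u^ta_ss^{-3/2}\,ds\le\frac C{\sqrt{ut}}. \tag{C.3}$$

Suppose $c$ is inessential and $\Lambda_\infty=\infty$. Lemma B.2 allows the defect $e_t$. By (C.3), this defect adds only $O(e^{\Lambda_t/2})$ to the right side of (C.1). The same contradiction follows, so the trap is empty.

In the remaining cases, take $b=0$ if $c$ is essential, and take $b$ as in Appendix C.1(b) otherwise. Let $B_t$ be the closed ball of radius $\varepsilon_1/\sqrt t$ about $g^b_t$. For small $\varepsilon_1$ and large $t$, (B.4) and (B.5) give
$$|D_t(y)+e_t(y)-m_F(ty)|\le C/t\qquad(y\in B_t).$$
Extend this difference to $\mathbb R^d$ by composing it with the projection onto $B_t$, and call the result $\hat e_t$. Consider the system with denoiser $m_F(ty)+\hat e_t(y)$.

Fix a large calm time $u$ and any $T>u$. For $v\in E^\perp$, solve this system backward from $y_T=g^b_T+v/A_T$. Then
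$$A_u(P^\perp y_u-g^b_u)=v-\int_u^TA'_s\,P^\perp\hat e_s(y_s)\,ds.$$
The integral is a bounded continuous function of $v$. By Brouwer's theorem, the right side vanishes for some $v$.

For this solution, (C.3) gives $|P^\perp y_t-g^b_t|\le C/\sqrt{ut}$ on $[u,T]$. Lemma B.3(i) gives $|Py_t|\le t^{-7/8}$. So if $u$ is large enough, independently of $T$, the path stays in $B_t$ and solves the perturbed sampler equation.

A subsequential limit as $T\to\infty$ stays in $B_t$ for all $t\ge u$, and hence tends to $c$. Extending it backward to time $t_0$ gives a seed in $\mathcal T(c)$. ∎
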